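# The Attainable Efficiency Bound Under Covariate Adaptive Randomization with Vanishing Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rafi (2023) shows that, under covariate adaptive randomization with i.i.d. units, one estimator of the average treatment effect attains the efficiency bound at every population with finite second moments. The bound is the same for all assignment mechanisms with given target proportions. We determine how much selection bias this conclusion tolerates. A recruiter who sees past assignments may change the covariate density of the next unit by a factor $1\pm\varepsilon_n$, with $\varepsilon_n\to0$, while leaving the average composition of the sample unchanged. The classical bound does not move, and it remains attainable if $\sqrt n\varepsilon_n$ is bounded. Suppose instead that $\sqrt n\varepsilon_n\to\infty$, covariates are atomless, and the sequential assignment probabilities have a limiting distribution. Then every estimator obeys, at a generic population, a second bound that depends on the mechanism. This bound is attained when sufficiently few of those probabilities are near zero or one. Efron's $2/3$ coin inflates the residual variance term by $35/32$. With nondegenerate outcomes, permuted blocks of fixed length rule out $\sqrt n$-consistency. In a one-stratum model with bounded outcomes, a regular covariate density and $\gamma$-Hölder regressions in $k>2\gamma$ covariates, the minimax threshold for $\varepsilon_n$ is $n^{\gamma/k-1/2}$, up to logarithms.

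## 1 Introduction

Covariate adaptive randomization (CAR) steers the treated share of each stratum toward a target. Rafi (2023) establishes two facts about the average treatment effect (ATE) in such experiments. First, its efficiency bound $V_*$ is that of Hahn (1998), whichever mechanism does the steering. Second, a cross-fitted estimator attains $V_*$ without any smoothness. The second fact is notable because Ritov and Bickel (1990) show that efficiency bounds need not be attainable. We ask two questions. How small a departure from i.i.d. enrollment is enough to make $V_*$ unattainable? What takes its place?

The departure we study is a classical one. A mechanism that restores balance is partly predictable, so a recruiter can time the enrollment of different kinds of units (Blackwell and Hodges 1957). We allow only a mild form of this behavior. Selection operates on covariates that the analyst observes, its size $\varepsilon_n$ tends to zero, and the enrollment laws average exactly to the population law. The estimand and the classical efficiency bound are both unchanged.

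Our results concern mechanisms for which the probability $p_t$ of treating unit $t$, given the strata and earlier assignments, has a limiting distribution. The answer to the first question is $\varepsilon_n\asymp n^{-1/2}$. Up to that order, $V_*$ is attainable at every population. Beyond it, with atomless covariates, no estimator can do better at a generic population than a bound $V^\sharp$, which replaces each inverse target proportion by the long-run average of the inverse sequential probability. We attain $V^\sharp$ at every population when extreme values of $p_t$ are sufficiently rare. Thus the attainable variance depends on the mechanism, and it can lie strictly between $V_*$ and infinity. We also locate the threshold for $\varepsilon_n$ in a Hölder model.

Recent work extends the classical bound to much larger classes of designs. Armstrong (2022) and Bai, Liu, Shaikh and Tabord-Meehan (2023) do so for i.i.d. units. Li and Simchi-Levi (2026) show that the benchmark for a sequential design depends on its average propensity score. In our model that average converges to the target proportion, yet the attainable variance depends on the whole distribution of $p_t$. Cytrynbaum (2026) studies a different obstruction, which concerns unadjusted estimators and growing covariate dimension.

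The literature on selection bias usually lets the recruiter shift outcomes through something the analyst does not observe (Blackwell and Hodges 1957; Efron 1971; Smith 1984). Berger (2005) and Ivanova, Barrier and Berger (2005) propose adjusting for the predictability of each assignment. Augmented weighting by $1/p_t$ is also standard in adaptive experiments (Hadad et al. 2021), and our estimator is of this kind. The contribution here is the matching lower bound: the full variance cost of this weighting must be paid even when selection is vanishingly small and acts only on observed covariates. The proof builds on the argument of Robins and Ritov (1997) that rough functions of observed covariates behave like unobserved ones, and on the random-sign mixtures of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Section 2 describes the model. Section 3 gives the lower bounds and Section 4 the estimators. Section 5 evaluates standard mechanisms, and Section 6 concludes. Proofs are in the appendix.

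## 2 Preliminaries

For a probability $p$, write $p(1)=p$ and $p(0)=1-p$. Constants $C$ may change from line to line, but do not depend on $n$ or on the enrollment rule.

### 2.1 The population

A population $Q$ consists of the laws $Q^a$ of $(Y(a),Z)$ for $a\in\{0,1\}$. They have a common covariate marginal $\mu$ on $\mathbb R^k$, and $E[Y(a)^2]<\infty$. A known measurable map $\mathbb S$ divides the covariate space into finitely many strata. Stratum $s$ has probability $\mu(s)>0$ and covariate law $\mu_s$. Its target shares are $\pi_1(s)=\pi(s)\in(0,1)$ and $\pi_0(s)=1-\pi(s)$.

Let $m_a(z)=E[Y(a)\mid Z=z]$ and $\tau=m_1-m_0$. The ATE is $\beta(Q)=\int\tau\,d\mu$. With $\sigma_a^2(s)=E[\operatorname{Var}(Y(a)\mid Z)\mid\mathbb S(Z)=s]$, the bound of Rafi (2023) is
$$V_*(Q)=\operatorname{Var}\tau(Z)+\sum_s\mu(s)\sum_a\frac{\sigma_a^2(s)}{\pi_a(s)}.$$

We compare populations by
$$d(Q,Q')=\max_a\|\log(dQ'^a/dQ^a)\|_\infty .$$
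The set $\mathbf Q[Q_0]=\{Q:d(Q,Q_0)<\infty\}$ is a complete metric space. A property is *generic* in it if it holds outside a countable union of nowhere dense sets. By Baire's theorem, it then holds at populations arbitrarily close to $Q_0$.

### 2.2 Assignment and enrollment

The experiment has $n$ slots, whose strata $\mathbf S=(S_1,\dots,S_n)$ are i.i.d. with probabilities $\mu(s)$. Let $N(s)$ count the slots in stratum $s$. The assignments $\mathbf A$ are drawn from a known law given $\mathbf S$. Every such mechanism has sequential probabilities
$$p_t=\Pr(A_t=1\mid\mathbf S,A_1,\dots,A_{t-1}).$$

**Assumption 2.1 (enrollment).** Let $0\le\varepsilon_n\le1/2$ and $\varepsilon_n\to0$. Given $(\mathbf S,\mathbf A)$, the pairs $(Y_t,Z_t)$ are independent. The covariate $Z_t$ has density $1+u_t$ with respect to $\mu_{S_t}$. Given $Z_t$, the outcome $Y_t$ has the population conditional law of $Y(A_t)$. The function $u_t$ is determined by $(\mathbf S,A_1,\dots,A_{t-1})$, and
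$$|u_t|\le\varepsilon_n,\qquad \int u_t\,d\mu_{S_t}=0,\qquad \sum_{t:S_t=s}u_t\equiv0\ \text{ for every }s. \tag{2.1}$$

We call $u=(u_t)$ an *enrollment rule*. The rule $u=0$ gives the experiment of Rafi (2023). The last condition in (2.1) lets the recruiter influence when a type of unit arrives, but not its overall representation. The law of $(\mathbf S,\mathbf A)$ is the same under all rules. The analyst observes $(Y_t,A_t,Z_t)_{t\le n}$ in order, and may know $\varepsilon_n$, but does not know $u$.

**Assumption 2.2 (mechanism).** There are laws $\Pi_s$ on $[0,1]$, with means $\pi(s)$, such that for all positive stratum probabilities the empirical law of $\{p_t:S_t=s\}$ converges weakly to $\Pi_s$ in probability.

Both assumptions are maintained throughout. The $A_t-p_t$ are martingale differences, so the treated share of stratum $s$ converges in probability to $\pi(s)$.

For an estimator sequence $\hat\beta_n$, define
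$$r_n(Q,c)=\sup_uE_{Q,u}\min\{n(\hat\beta_n-\beta(Q))^2,c\},\qquad R(Q)=\sup_{c>0}\limsup_n r_n(Q,c).$$
Let $\Phi_c(V)=E\min\{VG^2,c\}$ for a standard normal $G$, with $\Phi_c(\infty)=c$. If $\sqrt n(\hat\beta_n-\beta(Q))\to\mathcal N(0,V)$ in law along every sequence of rules, then $R(Q)=V$.

## 3 The attainable efficiency bound

We first check that the usual local calculation cannot detect selection.

**Proposition 3.1.** For each $Q_0$ there is an estimator, depending on $Q_0$, such that for all $h,c>0$,
$$\limsup_n\sup_{d(Q,Q_0)\le h/\sqrt n}r_n(Q,c)\le V_*(Q_0).$$

The lower bound of Rafi (2023) applies at $u=0$, so the classical local minimax bound remains $V_*$. The difficulty is to attain it without knowing $Q_0$. Define
$$\kappa_a(s)=\int\frac{\Pi_s(dp)}{p(a)},\qquad V^\sharp(Q)=\operatorname{Var}\tau(Z)+\sum_s\mu(s)\sum_a\kappa_a(s)\sigma_a^2(s), \tag{3.1}$$
with $\infty\cdot0=0$. By Jensen's inequality $\kappa_a(s)\ge1/\pi_a(s)$, with equality exactly when $\Pi_s$ is a point mass.

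**Theorem 3.2.** Suppose that $\sqrt n\varepsilon_n\to\infty$ and that the covariate law of $Q_0$ is atomless. Every estimator sequence satisfies the following.

(a) For all $\eta,c>0$,
$$\liminf_n\sup_{d(Q,Q_0)\le\eta}r_n(Q,c)\ge\Phi_c(V^\sharp(Q_0)).$$

(b) For generic $Q\in\mathbf Q[Q_0]$, we have $\limsup_nr_n(Q,c)\ge\Phi_c(V^\sharp(Q))$ for every positive integer $c$. In particular, $R(Q)\ge V^\sharp(Q)$.

In part (b) the population is fixed as $n$ grows, and the estimator need not be regular. When $V^\sharp(Q)=\infty$, the conclusion implies that $\sqrt n(\hat\beta_n-\beta(Q))$ fails to be tight along some sequence of rules.

Forced assignments can have this effect even when they are too rare to appear in $\Pi_s$.

**Theorem 3.3.** Let $Q_0$ have atomless covariates and $\sigma_a^2(s)>0$ for some $a,s$. Suppose that, for all positive stratum probabilities, there are integers $F_n$ with $\varepsilon_nF_n/\sqrt n\to\infty$ and
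$$\Pr\big(\#\{t:S_t=s,\ p_t(a)=0\}\ge F_n\big)\to1.$$
Then both conclusions of Theorem 3.2 hold with $V^\sharp$ replaced by $\infty$.

### 3.1 Deriving the bound

We add a fine oscillation of size $\delta_n$ to the regression function, and let the recruiter select on a weakly correlated oscillation. The analyst can resolve neither. Their product shifts the mean outcome in slot $t$ by an amount that the recruiter controls, up to order $\varepsilon_n\delta_n$. Once this order exceeds $n^{-1/2}$, the recruiter can place a local shift mostly in those slots where the relevant arm is unlikely to be observed.

Formally, fix $Q_0$, with covariate law $\mu$, and choose:

- bounded functions $e_a(y,z)$ with $E_{Q_0}[e_a(Y(a),Z)\mid Z]=0$, constants $v_a(s)$, and a simple function $g$ with $\int g\,d\mu=0$;
- for each $n$, a finite partition into cells $C_j$ with $\mu(C_j)\le1/M_n$, on each of which $\mathbb S$ and $g$ are constant;
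- for each $n$, a function $\psi$ with $|\psi|\le1$ and $\int_{C_j}\psi\,d\mu=0$ for all $j$;
- numbers $x_{ta}$, determined by $(\mathbf S,A_1,\dots,A_{t-1})$, with $|x_{ta}|\le K_n$ and $\sum_{t:S_t=s}x_{ta}=0$ for all $s,a$.

We require $K_n\ge1$ and
$$\delta_n\to0,\qquad K_n=o(\sqrt n\,\varepsilon_n\delta_n),\qquad nK_n^2=o(M_n). \tag{3.2}$$

For $\theta\in\mathbb R$, put $\rho=2\theta K_n/(\sqrt n\varepsilon_n\delta_n)$, which tends to zero. Independently across cells, draw signs $(\xi_{j0},\xi_{j1},\zeta_{j0},\zeta_{j1})\in\{\pm1\}^4$ with probabilities $(1+\rho\sum_a\xi_{ja}\zeta_{ja})/16$.

Given the signs, let $Q$ have covariate law $(1+\theta g/\sqrt n)\mu$. For $z\in C_j$, its conditional outcome density relative to $Q_0$ is
$$1+\big\{\delta_n\xi_{ja}\psi(z)+\theta v_a(\mathbb S(z))/\sqrt n\big\}e_a(y,z), \tag{3.3}$$
and the enrollment rule is
$$u_t(z)=\frac{\varepsilon_n}{2K_n}\psi(z)\sum_ax_{ta}\zeta_{ja}.$$
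This rule satisfies (2.1), and $d(Q,Q_0)\to0$ uniformly in the signs.

Let $P_{n,\theta}$ be the law of the data after averaging over the signs. Let $N_t$ count the earlier observations in the cell of $Z_t$, and set
$$X_t=\mathbf 1\{N_t=0\}\big(v_{A_t}(S_t)+\psi(Z_t)^2x_{tA_t}\big)e_{A_t}(Y_t,Z_t).$$
Finally, let $\mathcal G_t=\sigma(\mathbf S,\mathbf A,(Y_i,Z_i)_{i\le t})$.

**Lemma 3.4.** For each fixed $\theta$, the following hold.

(a) Under $P_{n,0}$ and given $\mathcal G_{t-1}$, the cell of $Z_t$ has probabilities $\mu_{S_t}(C_j)$. On cells not yet visited, the conditional law of $(Y_t,Z_t)$ coincides with $Q_0^{A_t}(\cdot\mid\mathbb S(Z)=S_t)$.

(b) Under $P_{n,0}$,
$$\frac{dP_{n,\theta}}{dP_{n,0}}=(1+o_p(1))\prod_{t=1}^n\Big(1+\frac{\theta g(Z_t)}{\sqrt n}\Big)\Big(1+\frac{\theta X_t}{\sqrt n}\Big).$$

(c) In probability over the signs, $\sqrt n(\beta(Q)-\beta(Q_0))\to\theta b$, where
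$$b=E_{Q_0}[g\tau]+\sum_a(2a-1)E_{Q_0}\big[v_a(\mathbb S(Z))\,Y(a)\,e_a(Y(a),Z)\big].$$

Theorem 3.2 follows by taking $v_a(S_t)+x_{ta}$ close to $1/p_t(a)$.

## 4 Efficient estimation

### 4.1 Attaining the new bound

Fix $\underline p\in(0,1/2)$, and call slot $t$ *usable* if $p_t\in[\underline p,1-\underline p]$. In stratum $s$, the first $\lceil\sqrt n\rceil$ usable slots form a pilot sample. Let $T_s$ contain the remaining usable slots.

Let $f_1,f_2,\dots$ list the finite rational combinations of indicators of dyadic cubes, padded with zeros so that $|f_j|\le j$. They are dense in $L_2$ of every probability law on $\mathbb R^k$. On stratum $s$, let $\hat m_a$ be a least squares fit among $\{f_j:j\le\log n\}$ to the pilot units in arm $a$. Define
$$\hat\beta_n^{\rm seq}=\sum_s\frac{N(s)}{n|T_s|}\sum_{t\in T_s}\sum_a(2a-1)\Big\{\hat m_a(Z_t)+\frac{\mathbf 1\{A_t=a\}}{p_t(a)}\big(Y_t-\hat m_a(Z_t)\big)\Big\}.$$
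Here and below, an estimator is set to zero if a denominator vanishes. Note that $\hat\beta_n^{\rm seq}$ does not use $\varepsilon_n$.

**Theorem 4.1.** Suppose that, for all positive stratum probabilities, the number $U_n$ of unusable slots satisfies
$$U_n=o_p(n),\qquad \varepsilon_nU_n=o_p(\sqrt n). \tag{4.1}$$
Then $\sqrt n(\hat\beta_n^{\rm seq}-\beta(Q))\to\mathcal N(0,V^\sharp(Q))$ in law, for every $Q$ and every sequence of enrollment rules.

### 4.2 When the classical bound survives

Split each arm of each stratum into two halves, in order of enrollment. Merge corresponding halves to form two folds per stratum. Let $\hat\pi_{ta}$ be the share of arm $a$ in the fold containing $t$. For functions $f_{ta}$ that are common to the units of a fold, put
$$\hat\beta_n[f]=\frac1n\sum_t\sum_a(2a-1)\Big\{f_{ta}(Z_t)+\frac{\mathbf 1\{A_t=a\}}{\hat\pi_{ta}}\big(Y_t-f_{ta}(Z_t)\big)\Big\}. \tag{4.2}$$
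Fitting $f_{ta}$ on the other fold of the stratum gives the estimator of Rafi (2023), with fold-specific treatment shares.

**Theorem 4.2.** Suppose that $\sqrt n\varepsilon_n=O(1)$. Use cross-fitted Nadaraya–Watson estimates in (4.2), with the uniform kernel and a bandwidth $h_N$ for $N$ training units such that $h_N\to0$ and $Nh_N^k\to\infty$. Then $R(Q)\le V_*(Q)$ for every $Q$.

Smoothness moves the threshold. Take one stratum and $0<\gamma<k/2$. Let $\mathbf Q_\gamma$ contain the populations for which:

- the outcomes lie in $[0,1]$;
- the covariate has a density on $[0,1]^k$ with values in $[1/2,2]$;
- each $m_a-1/2$ lies in the unit ball of the Hölder space of order $\gamma$.

**Theorem 4.3.** In this model, the following hold.

(a) If $\varepsilon_nn^{1/2-\gamma/k}\to\infty$, then every estimator sequence satisfies, for all $c$,
$$\liminf_n\sup_{Q\in\mathbf Q_\gamma}r_n(Q,c)\ge\Phi_c\big((\kappa_0+\kappa_1)/4\big).$$

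(b) If $\varepsilon_nn^{1/2-\gamma/k}\log^3n\to0$, then some estimator satisfies $r_n(Q,c)\le V_*(Q)+o(1)$ uniformly on $\mathbf Q_\gamma$, for every $c$. Moreover, $V_*\le(1/\pi_0+1/\pi_1)/4$ on $\mathbf Q_\gamma$.

The two constants differ whenever $\Pi$ is not a point mass.

## 5 Standard assignment mechanisms

Assume in this section that $\sqrt n\varepsilon_n\to\infty$. Theorems 3.2 and 4.1, with Jensen's inequality, give a characterization.

**Corollary 5.1.** Under (4.1), an estimator with $R(Q)\le V_*(Q)$ for every $Q$ exists if and only if every $\Pi_s$ is a point mass.

In the following examples the mechanism runs separately in each stratum.

**Example 5.1 (independent assignment).** Here $p_t=\pi(S_t)$, so $V_*$ is attainable.

**Example 5.2 (Efron's coin).** The arm that lags is chosen with probability $p\in(1/2,1)$, and ties are resolved by a fair coin. The expected time between ties is $2p/(2p-1)$. Hence $\Pi_s$ puts mass $(2p-1)/(2p)$ at $1/2$ and mass $1/(4p)$ at each of $p$ and $1-p$. Condition (4.1) holds with $\underline p=1-p$, and
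$$\kappa_0(s)=\kappa_1(s)=\frac{2p-1}{p}+\frac1{4p^2(1-p)}.$$
The residual variance term of $V_*$ is multiplied by $35/32$ at $p=2/3$, by about $1.35$ at $p=0.8$, and by about $1.99$ at $p=0.9$.

**Example 5.3 (permuted blocks).** Use independent balanced blocks of even length $L_n$. When $j$ positions of a block remain, $p_t$ is the treated share among them. Hoeffding's inequality for sampling without replacement gives $\Pr(|p_t-1/2|>x)\le2e^{-2jx^2}$. For each $x>0$, the number of such slots is therefore $O_p(1+n/L_n)$. On the other hand, the last slot of each complete block is forced, with a fair and independent choice of arm. Theorems 4.1 and 3.3 yield two cases.

- If $L_n/(\sqrt n\varepsilon_n)\to\infty$, then $V_*$ is attainable at every population.
- If $L_n/(\sqrt n\varepsilon_n)\to0$, then every estimator has $R(Q)=\infty$ at generic populations with atomless covariates and some positive residual variance. This includes every fixed block length.

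The block design in Rafi (2023) uses a single block per stratum. The same inequality gives $O_p(1)$ exceptional slots, so $V_*$ remains attainable for that design.

More generally, keeping the imbalance bounded throughout enrollment has an unavoidable price. Smith (1984) studies the related trade-off between balance and correct guesses.

**Proposition 5.2.** Take one stratum with $\pi=1/2$, and let $D_t=\sum_{i\le t}(2A_i-1)$. If $\limsup_nn^{-1}\sum_{t\le n}E[D_t^2]\le v<\infty$, then
$$\frac{\kappa_0+\kappa_1}{4}\ge\frac{4v}{4v-1}>1.$$

## 6 Conclusion

The conclusion of Rafi (2023) tolerates selection on observed covariates of order $n^{-1/2}$. For mechanisms that stay predictable in the limit, it tolerates no more. Beyond that order the classical bound still holds, but under (4.1) the best variance available at generic atomless populations is (3.1). We have not settled the boundary case $L_n\asymp\sqrt n\varepsilon_n$, the logarithmic gap in Theorem 4.3, or mechanisms whose sequential probabilities have no limiting distribution.

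## Appendix A. Proofs of the main results

We use two standard theorems.

*Martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1). If the conditional variances of a martingale difference array sum to $V+o_p(1)$ for a constant $V$, and the conditional Lindeberg condition holds, then the row sums converge in law to $\mathcal N(0,V)$.

*Local asymptotic minimax theorem* (van der Vaart and Wellner 1996, Theorem 3.11.5). Suppose that under $P_{n,0}$, for every $\theta$,
$$\log(dP_{n,\theta}/dP_{n,0})=\theta\Delta_n-\theta^2I/2+o_p(1),\qquad\Delta_n\to\mathcal N(0,I),\quad I>0. \tag{A.1}$$
Then every estimator sequence satisfies
$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}E_{n,\theta}\min\{(\sqrt n(\hat\beta_n-\beta_0)-\theta b)^2,c\}\ge\Phi_c(b^2/I). \tag{A.2}$$

The loss $\min\{x^2,c\}$ is bounded and Lipschitz, so $o_p(1)$ changes in its argument do not affect limiting risks.

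### A.1 Proof of Theorem 3.2

*Choice of the mixture.* Fix $K\ge1$ and set
$$w_a(p)=\min\{1/p(a),K\},\qquad v_a(s)=\int w_a\,d\Pi_s.$$
Let $y^K$ denote $y$ clipped to $[-K,K]$, and put
$$e_a(y,z)=(2a-1)\big(y^K-E_{Q_0}[Y(a)^K\mid Z=z]\big).$$
Let $g$ be the conditional expectation of $\tau-\beta(Q_0)$ given a finite partition. Write $\bar e_a^2(s)=E_{Q_0}[e_a^2\mid\mathbb S(Z)=s]$.

By Assumption 2.2, the numbers $w_a(p_t)-v_a(S_t)$ sum to $o_p(n)$ in each stratum. Lemma B.1 turns them into admissible $x_{ta}$ with $K_n=2K$, changing only $o_p(n)$ of them. Take $M_n=n^3$ and $\delta_n=(\sqrt n\varepsilon_n)^{-1/2}$, so that (3.2) holds. Since $\mu$ is atomless, the cells exist and each can be halved. We may thus take $\psi^2=1$.

*Local asymptotic normality.* The variables $g(Z_t)$ and $X_t$ are bounded. Visited cells have total mass $O(n/M_n)$. By Lemma 3.4(a), $X_t$ is conditionally centered and conditionally uncorrelated with $g(Z_t)$. Also, uniformly in $t$,
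$$E[X_t^2\mid\mathcal G_{t-1}]=(v_{A_t}(S_t)+x_{tA_t})^2\,\bar e_{A_t}^2(S_t)+o(1).$$
Assumption 2.2 and the martingale law of large numbers give
$$\frac1n\sum_t\mathbf 1\{S_t=s,A_t=a\}w_a(p_t)^2\to\mu(s)\int p(a)w_a(p)^2\,d\Pi_s$$
in probability. Hence $n^{-1}\sum_t(g(Z_t)^2+X_t^2)$ converges in probability to
$$I=E[g^2]+\sum_s\mu(s)\sum_a\bar e_a^2(s)\int p(a)w_a(p)^2\,d\Pi_s.$$

Let $\Delta_n=n^{-1/2}\sum_t(g(Z_t)+X_t)$. Reveal the strata one at a time, then $\mathbf A$, and then the units one at a time. This writes $\Delta_n$ as a martingale with increments $O(n^{-1/2})$, whose conditional variances sum to $I+o_p(1)$. Lemma 3.4(b) and a Taylor expansion now give the expansion and the normal limit in (A.1).

*The constant.* Put
$$V_K=E[g^2]+\sum_s\mu(s)\sum_av_a(s)\bar e_a^2(s).$$
Since $p(a)w_a^2\le w_a$, we have $I\le V_K$. Both $y^K$ and $y-y^K$ are nondecreasing in $y$, so $\operatorname{Cov}(Y,Y^K\mid Z)\ge\operatorname{Var}(Y^K\mid Z)$. Together with $E[g\tau]=E[g^2]$, this gives $b\ge V_K$. If $V_K>0$, then $I>0$ and $b^2/I\ge V_K$.

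Each $P_{n,\theta}$ is a mixture of admissible experiments whose populations eventually lie within $\eta$ of $Q_0$. Lemma 3.4(c) and (A.2) therefore give the lower bound $\Phi_c(V_K)$, which is trivial if $V_K=0$. Let $K\to\infty$ and let $g\to\tau-\beta(Q_0)$ in $L_2$. Then $V_K\to V^\sharp(Q_0)$, which proves (a).

*Fixed populations.* We first show that $r_n(\cdot,c)$ is lower semicontinuous. If $u$ is a rule for $Q$ and $d(Q,Q')=\eta$, then
$$u_t'=e^{-2\eta}\Big(u_t-\int u_t\,d\mu'_{S_t}\Big)$$
is a rule for $Q'$. As $\eta\to0$, the law of the data converges in total variation and $\beta(Q')\to\beta(Q)$. This proves the claim.

For positive integers $c,N$ and rational $q$, consider
$$\mathcal F=\{Q\in\mathbf Q[Q_0]:\ \Phi_c(V^\sharp(Q))>q,\ \ r_n(Q,c)\le q\text{ for all }n\ge N\}.$$
Suppose its closure contained an open ball. That ball would contain some $Q_1\in\mathcal F$. By lower semicontinuity, $r_n(\cdot,c)\le q$ on a neighborhood of $Q_1$ for all $n\ge N$. This contradicts (a) at $Q_1$. So $\mathcal F$ is nowhere dense. Every $Q$ at which (b) fails belongs to one of these countably many sets. ∎

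### A.2 Proof of Theorem 3.3

Take $g=0$ and $v_a(s)=1$ for the given pair $(a,s)$. Set $v$ and $x$ to zero for all other pairs. Choose $e_a$ as in A.1, with a clipping level large enough that $b>0$.

In stratum $s$, define $\bar x_t=N(s)/F_n-1$ at the first $F_n$ slots with $p_t(a)=0$, and $\bar x_t=-1$ elsewhere. Apply Lemma B.1 with $K_n=2n/F_n=o(\sqrt n\varepsilon_n)$ to obtain $x_{ta}$. Take $\psi^2=1$, $M_n=n^3$ and $\delta_n=(K_n/(\sqrt n\varepsilon_n))^{1/2}$. Then (3.2) holds.

With probability tending to one, the $\bar x_t$ sum to zero, so $x_{ta}=\bar x_t$ throughout the stratum. A slot there with $A_t=a$ has $p_t(a)>0$, and hence $v_a(s)+x_{ta}=0$. Thus all $X_t$ vanish.

By Lemma 3.4(b), the likelihood ratio tends to one in probability. So the total variation distance between $P_{n,\theta}$ and $P_{n,0}$ tends to zero for every $\theta$. Choose $J$ values of $\theta$ spaced more than $2\sqrt c/b$ apart. Any estimate incurs loss $c$ at all but one of them, so the limiting maximum risk is at least $c(1-1/J)$. Letting $J\to\infty$ proves (a). Part (b) follows as in A.1. ∎

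### A.3 Proof of Theorem 4.1

Use the filtration generated by $\mathbf S$ and $(Y_i,A_i,Z_i)_{i\le t}$. Given the past, $A_t$ is Bernoulli$(p_t)$ and independent of $Z_t$. Membership in the pilot or in $T_s$ is predictable. By (4.1), the pilots have their full size $r=\lceil\sqrt n\rceil$ with probability tending to one, and $|T_s|/N(s)\to1$ in probability.

*The pilot fit.* The fit minimizes $\sum\mathbf 1\{A_t=a\}(f(Z_t)^2-2Y_tf(Z_t))$ over the pilot. The predictable part of this sum is
$$\sum p_t(a)\int\{(f-m_a)^2-m_a^2\}(1+u_t)\,d\mu_s.$$
For $f=f_j$, the martingale part has variance at most $Crj^4$. Its largest absolute value over $j\le\log n$ is therefore $o_p(r)$. With norms in $L_2(\mu_s)$, we obtain
$$\underline p(1-\varepsilon_n)\|\hat m_a-m_a\|^2\le(1+\varepsilon_n)\min_{j\le\log n}\|f_j-m_a\|^2+o_p(1)=o_p(1).$$
Replacing $\hat m$ by $m$ changes each summand in $T_s$ by a martingale difference with conditional variance at most $C\sum_a\|\hat m_a-m_a\|^2$. The total change is $o_p(\sqrt n)$.

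*The limit law.* Let $\tau_s=\int\tau\,d\mu_s$. After the replacement, a summand has conditional mean $\tau_s+\int\tau u_t\,d\mu_s$. By (2.1) and (4.1),
$$\Big|\sum_{t\in T_s}\int\tau u_t\,d\mu_s\Big|=\Big|\sum_{t\notin T_s,\,S_t=s}\int\tau u_t\,d\mu_s\Big|\le C\varepsilon_n(r+U_n)=o_p(\sqrt n).$$
Its conditional variance is
$$\operatorname{Var}_{\mu_s}\tau+\sum_a\sigma_a^2(s)/p_t(a)+O(\varepsilon_n).$$
The Lindeberg condition holds because $p_t(a)\ge\underline p$, $1+u_t\le2$, and second moments are finite.

Precede these centered summands by the $n$ independent terms $\tau_{S_t}-\beta(Q)$, which account for the weights $N(s)/n$. By Assumption 2.2 and (4.1), the conditional variances of the combined array sum to $n(V^\sharp(Q)+o_p(1))$. The martingale central limit theorem completes the proof. ∎

### A.4 Proofs of Proposition 3.1 and Theorem 4.2

Let $\omega_{ta}=\mathbf 1\{A_t=a\}/\hat\pi_{ta}-1$. These weights sum to zero within each fold, and
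$$\hat\beta_n[f]-\hat\beta_n[m]=-\frac1n\sum_a(2a-1)\sum_t\omega_{ta}(f_{ta}-m_a)(Z_t). \tag{A.3}$$
Work conditionally on $(\mathbf S,\mathbf A)$, on the event $\mathcal E_n$ of Lemma B.2, where the weights are bounded. By that lemma, it suffices to show that (A.3) is uniformly $o_p(n^{-1/2})$.

For Proposition 3.1, let $f$ be the regression functions of $Q_0$. If $d(Q,Q_0)\le h/\sqrt n$, then $\|f_a-m_a\|_{L_2(\mu)}=O(n^{-1/2})$ and $V_*(Q)\to V_*(Q_0)$, uniformly. The weights sum to zero, so only $u_t$ contributes to the conditional mean of the inner sum in (A.3). That mean is $O(\varepsilon_n\sqrt n)$, and the conditional variance is $O(1)$.

For Theorem 4.2, first let $u=0$. Given its training data, the sum over one fold has mean zero and variance at most $Cn\|f_{ta}-m_a\|^2_{L_2(\mu_s)}$. This is $o_p(n)$, because the stated kernel estimate is $L_2$ consistent under i.i.d. sampling whenever the outcome has a finite second moment (Devroye and Wagner 1980).

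The likelihood ratio of any rule against $u=0$ has second moment at most $(1+\varepsilon_n^2)^n=O(1)$. By the Cauchy–Schwarz inequality, (A.3) remains $o_p(n^{-1/2})$ uniformly over rules. ∎

### A.5 Proof of Theorem 4.3

*(a)* Let $Q_0$ have uniform covariates and independent Bernoulli$(1/2)$ outcomes. Take $g=0$ and $e_a=(2a-1)(y-1/2)$, with $w_a,v_a,x_{ta}$ as in A.1.

Choose a smooth $\psi_0$, compactly supported in the open unit cube, with $|\psi_0|\le1$, $\int\psi_0=0$, and $\psi_0^2=1$ outside a set of volume $\eta$. Use $M_n=J_n^k$ equal cubes as cells, and put a rescaled copy of $\psi_0$ on each. Set $\delta_n=c_0J_n^{-\gamma}$. If $c_0$ is small enough, depending on $\psi_0$, the populations (3.3) belong to $\mathbf Q_\gamma$ for large $n$.

Let $M_n/n\to\infty$ so slowly that $\sqrt n\varepsilon_n\delta_n\to\infty$. The hypothesis of (a) makes this possible, and (3.2) follows. The calculation in A.1 gives (A.1), with $b=(v_0+v_1)/4$ and
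$$I=\frac14\sum_a\iint p(a)\big\{v_a+\psi_0(z)^2(w_a(p)-v_a)\big\}^2dz\,d\Pi\le b+K^2\eta.$$
Apply (A.2), then let $\eta\to0$ and $K\to\infty$.

*(b)* Partition $[0,1]^k$ into $J^k$ equal cubes, where $\ell=n/J^k\asymp\log^2n$. In (4.2), cross-fit by least squares a polynomial of degree $\lceil\gamma\rceil-1$ on each cube. Let $\phi$ be the vector of monomials in coordinates rescaled to that cube.

Condition on $\mathbf A\in\mathcal E_n$, and fix an arm and an evaluation fold. Call a cube *regular* if it contains at most $4\ell$ units and its training Gram matrix $\Gamma=\sum\phi\phi'$ has smallest eigenvalue at least $c_1\ell$. Set the fit to zero on other cubes. For a small constant $c_1$, Bernstein's inequality shows that all cubes are regular except with probability $O(ne^{-\ell/C})$. This holds for any independent covariates with densities in $[1/4,3]$.

Write the fold's inner sum in (A.3) as $B+W$. Here $B$ is its value when the training responses are $m_a(Z_i)$, and $W$ is the contribution of the outcome noise.

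Always $|B|\le Cn$. On a regular cube, the fit reproduces Taylor polynomials and has error $O(J^{-\gamma})$, so the cube contributes $O(\ell J^{-\gamma})$ to $B$. Let $B^{(t)}$ result from replacing $Z_t$ by an independent copy. At most two cubes are affected, and hence
$$E(B-B^{(t)})^2\le C\ell^2J^{-2\gamma}.$$
The Efron–Stein inequality gives $\operatorname{Var}B=o(n)$.

At $u=0$ we have $EB=0$, since the weights sum to zero. Now change the law of $Z_t$ from $\mu$ to $(1+u_t)\mu$, one $t$ at a time. Step $t$ changes the mean by
$$E[Bu_t(Z_t)]=E[(B-B^{(t)})u_t(Z_t)]=O(\varepsilon_n\ell J^{-\gamma}).$$
Therefore $|EB|\le C\varepsilon_nn^{1-\gamma/k}\log^3n=o(\sqrt n)$.

For each cube, let $H=\sum\omega_{ta}\phi(Z_t)$, summed over its evaluation units. Given the covariates, $W$ is centered, with variance at most the sum of $H'\Gamma^{-1}H$ over regular cubes. The weights sum to zero, so $|EH|\le C\varepsilon_n\ell$ and $E|H|^2\le C(\varepsilon_n^2\ell^2+\ell)$. It follows that
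$$EW^2\le Cn(\varepsilon_n^2+1/\ell)=o(n).$$
All these bounds are uniform on $\mathbf Q_\gamma$, and Lemma B.2 gives the risk bound.

Finally, put $h_a=m_a-1/2$. Then $\operatorname{Var}(Y(a)\mid Z)\le1/4-h_a^2$ and $(h_1-h_0)^2\le\sum_ah_a^2/\pi_a$. These imply the bound on $V_*$. ∎

### A.6 Proof of Proposition 5.2

Fix $\eta\in(0,1)$. For large $n$, some $m\in[(1-\eta)n,n]$ has $ED_m^2\le2v/\eta$. Expanding the increments of $D_t^2$ gives
$$m-ED_m^2=-2\sum_{t\le m}E[D_{t-1}(2p_t-1)].$$
Apply the Cauchy–Schwarz inequality and divide by $n$. Letting $n\to\infty$ and then $\eta\to0$ yields $\int(2p-1)^2d\Pi\ge1/(4v)$. Also $v\ge1/2$, since $D_t^2\ge1$ at odd times. By Jensen's inequality,
$$\frac{\kappa_0+\kappa_1}4=\int\frac{d\Pi}{1-(2p-1)^2}\ge\frac1{1-1/(4v)}.\qquad∎$$

## Appendix B. Proof of Lemma 3.4 and auxiliary results

### B.1 Proof of Lemma 3.4

For cell $j$ and time $t$, consider the observations $i\le t$ that fall in $C_j$. Let $U$ be the product of their factors $1+u_i(Z_i)$, and let $O_\theta$ be the product of their factors (3.3). With $E_0$ denoting the average over independent fair signs, set
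$$\Lambda_{jt}(\theta)=E_0\Big[\Big(1+\rho\sum_a\xi_{ja}\zeta_{ja}\Big)UO_\theta\Big].$$
Relative to the experiment with population $Q_0$ and $u=0$, the law $P_{n,\theta}$ has density
$$\prod_t(1+\theta g(Z_t)/\sqrt n)\prod_j\Lambda_{jn}(\theta).$$

An empty cell has $\Lambda=1$. The signs are centered, and $E[\xi_{ja}\zeta_{ja'}]=\rho\mathbf 1\{a=a'\}$. So if $t$ is the first observation in cell $j$, then
$$\Lambda_{jt}(\theta)=1+\theta X_t/\sqrt n. \tag{B.1}$$
At $\theta=0$ this proves the second statement of (a). The first holds because $\psi$ integrates to zero on every cell.

For (b), suppose the cell holds $N\ge1$ observations. For large $n$, every factor in $U$ and $O_\theta$ lies in $[1/2,3/2]$. Thus $4^{-N}\le\Lambda_{jt}\le4^N$, and
$$|U-1|\le C^N\varepsilon_n,\qquad|O_\theta-1|\le C^N\delta_n,\qquad|O_\theta-O_0|\le C^N/\sqrt n.$$
Under $E_0$, the variable $U$ depends only on $\zeta$ and $O_\theta$ only on $\xi$. Hence
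$$E_0[\xi_{ja}\zeta_{ja}UO_\theta]=E_0[\zeta_{ja}(U-1)]\,E_0[\xi_{ja}(O_\theta-1)].$$
It follows that
$$|\Lambda_{jt}(\theta)-\Lambda_{jt}(0)|\le C^N\big(n^{-1/2}+|\rho|\varepsilon_n\delta_n\big)\le C^NK_n/\sqrt n. \tag{B.2}$$

Let $\mathcal L_t=\prod_j\Lambda_{jt}(\theta)/\Lambda_{jt}(0)$, and define $y_t$ by $\mathcal L_t=\mathcal L_{t-1}(1+y_t)$. This is the likelihood ratio process of the same mixture with $g=0$. So the $y_t$ are $\mathcal G_t$-martingale differences under $P_{n,0}$. By (B.1),
$$y_t=\theta X_t/\sqrt n+y_t',\qquad y_t'=y_t\mathbf 1\{N_t\ge1\}.$$
By (a), $X_t$ is a martingale difference, and therefore so is $y_t'$. By (B.2) and the bounds on $\Lambda$,
$$|y_t'|\le C^{N_t}\mathbf 1\{N_t\ge1\}K_n/\sqrt n.$$

Given $(\mathbf S,\mathbf A)$, the cell labels are independent, with probabilities $O(1/M_n)$. Taking $C\ge2$, we get
$$E[C^{2N_t}\mathbf 1\{N_t\ge1\}]\le2\big\{(1+O(1/M_n))^n-1\big\}=O(n/M_n).$$
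Consequently $\sum_tE[y_t'^2]=O(nK_n^2/M_n)\to0$. Both $\sum_ty_t'$ and $\sum_ty_t'^2$ tend to zero in probability, so $\prod_t(1+y_t')\to1$ in probability. Since $X_ty_t'=0$, this proves (b).

For (c), let $q_a(z)=E_{Q_0}[Y(a)e_a\mid Z=z]$, which belongs to $L_2(\mu)$. Integrating (3.3) gives
$$\beta(Q)=\beta(Q_0)+\frac{\theta b}{\sqrt n}+O(n^{-1})+\delta_n\sum_{a,j}(2a-1)\xi_{ja}\int_{C_j}\psi q_a\Big(1+\frac{\theta g}{\sqrt n}\Big)d\mu.$$
The $\xi_{ja}$ are independent fair signs. By the Cauchy–Schwarz inequality on each cell, the last term has variance $O(1/M_n)=o(1/n)$. ∎

### B.2 Auxiliary results

**Lemma B.1.** Let $\bar x_1,\dots,\bar x_N$ be a predictable sequence with $|\bar x_i|\le K/2$ and total $T$, where $N$ is known in advance. There is a predictable sequence with $|x_i|\le K$ and $\sum_ix_i=0$ that differs from it only in the last $\lceil2|T|/K\rceil$ terms.

*Proof.* Let $W_0=0$. Let $W_i$ be $W_{i-1}+\bar x_i$ clipped to $[-K(N-i),K(N-i)]$, and put $x_i=W_i-W_{i-1}$. Then $W_N=0$. Also $|x_i|\le K$, because $|W_{i-1}|\le K(N-i)+K$. The unclipped partial sums are at most $|T|+K(N-i)/2$ in absolute value. So no clipping occurs while $N-i\ge2|T|/K$. ∎

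**Lemma B.2.** Fix $Q_0$. There are events $\mathcal E_n$, determined by $(\mathbf S,\mathbf A)$, on which each fold has at least $n/C$ units of each arm and $\max_{t,a}|\hat\pi_{ta}-\pi_a(S_t)|\le\eta_n\to0$. Their probabilities tend to one uniformly over populations whose stratum probabilities are within $O(n^{-1/2})$ of those of $Q_0$. Uniformly over all populations and rules,
$$E\big[n(\hat\beta_n[m]-\beta(Q))^2\,\mathbf 1_{\mathcal E_n}\big]\le(1+o(1))V_*(Q).$$

*Proof.* Under $Q_0$, the treated shares converge, so such events exist if $\eta_n\to0$ slowly enough. Under the nearby populations, the likelihood ratio of $(\mathbf S,\mathbf A)$ has bounded second moment. This gives the uniformity.

Given $(\mathbf S,\mathbf A)\in\mathcal E_n$, the summands of $\hat\beta_n[m]$ are independent. By (2.1), their average has conditional mean $n^{-1}\sum_t\tau_{S_t}$. The mean square distance of this quantity from $\beta(Q)$ is $\operatorname{Var}(\tau_{S_1})/n$. A summand in stratum $s$ and arm $a$ has conditional variance at most
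$$(1+\varepsilon_n)\big\{\operatorname{Var}_{\mu_s}\tau+\sigma_a^2(s)/\hat\pi_{ta}^2\big\}.$$
A share $\hat\pi_{ta}$ of its fold belongs to arm $a$. Summing over folds and using the law of total variance for $\tau(Z)$ proves the bound. ∎
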